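\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,bm,xcolor}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\definecolor{dg}{rgb}{0.0,0.55,0.45}
\newcommand{\dv}[1]{\textcolor{dg}{\bm{#1}}}
\newcommand{\He}[1]{\left\{#1\right\}^{\mathcal S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sn}{\mathbb S^n}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\re}{Re}

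\title{Covariance Stabilization under Time-Reversible Parameter Variations:\\
a Necessary and Sufficient S-Variable Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies covariance stabilization by static state feedback for discrete-time linear systems with a polytopic parameter and with independent and identically distributed (i.i.d.) additive and parametric noise. The parameter is not constant. It is any function of a stationary reversible Markov chain, independent of the noise, whose state space and transition law are unknown. A given gain is shown to keep the covariance bounded for all such processes if and only if the covariance dynamics admit a nonlinear S-variable. This is in turn equivalent to the feasibility of one member of an explicit family of Linear Matrix Inequalities (LMIs), whose size can be exponential in $n^2$ for $n$ states. Certificates of the same kind give the exact worst-case steady-state variance, and linear S-variables give sufficient LMIs of size $n^2$. In particular, the design LMI proposed by Moussa and Peaucelle for constant parameters, with its auxiliary matrices set to zero, remains valid for every reversible chain with nonnegative spectrum. Among finite irreducible chains, these are exactly the ones for which the classical S-variable LMI on the covariance dynamics is always valid. Sharp comparisons with arbitrary switching and two exactly solved examples are provided.
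\end{abstract}

\section{Introduction}

In Stochastic Model Predictive Control (SMPC), chance constraints are often tightened from a bound on the state covariance \cite{Mesbah}. The pre-stabilizing gain must therefore keep this covariance bounded. Moussa and Peaucelle \cite{MP} designed such gains for systems with i.i.d.\ parametric noise whose mean is an unknown constant point of a polytope. They applied the S-variable approach \cite{OBG,EPA} to the $n^2$-dimensional covariance dynamics. Their condition is only sufficient, and they list the relaxation of the i.i.d.\ assumption as future work. The subsequent paper \cite{MPHF} adds noise in the input matrix and keeps that assumption.

Physical parameters usually have temporal correlations, and these are hard to identify. Their mean may drift, jump, or depend on unmeasured variables. The standard remedy is to allow arbitrary variations in the polytope, which amounts to guarding against periodic signals tuned to a resonance of the plant. Many models of random fluctuations cannot produce such signals, because they satisfy detailed balance. This holds for two-state channels, birth--death processes, and sampled diffusions at thermal equilibrium.

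In this paper, the polytopic parameter is driven by a hidden stationary Markov chain about which only reversibility is assumed. Constant parameters and i.i.d.\ parameters both belong to this class. We show that S-variables are the exact certificates for it, in the way that norms are the exact certificates for arbitrary switching.

Related results depend on what is known about the parameter process. For a known law, necessary and sufficient Lyapunov conditions are available \cite{CFM,HH}. Unknown time-varying transition probabilities on a given finite state space are treated in \cite{LS}. Arbitrary variations lead to the joint spectral radius \cite{Jungers} and to poly-quadratic LMIs \cite{DB}, and \cite{CMS} compares that radius with almost sure rates under Markov switching. The closest result is in \cite{HH}, where S-variable LMIs are obtained for parameters that form a martingale in the polytope. Such parameters converge, whereas those considered here may fluctuate forever. The compatibility of skew-symmetric multipliers with self-adjoint uncertainty is familiar from $(D,G)$-scaling \cite{MIF}. Here the self-adjoint object is the transition operator of the chain. To our knowledge, robust stability over the reversible class has not been characterized before.

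Three main results are proved. Theorem~\ref{th:main} is a necessary and sufficient condition for a given gain to stabilize the covariance. Theorem~\ref{th:var} characterizes the worst-case variance needed for constraint tightening. Theorem~\ref{th:max} determines the finite irreducible chains under which the classical S-variable LMI on the covariance dynamics remains valid. In addition, Corollary~\ref{cor:design} shows that the gains designed in \cite{MP} with zero auxiliary matrices already tolerate all reversible variations with nonnegative spectrum.

Section~\ref{sec:problem} defines the systems and the parameter classes, and Section~\ref{sec:back} recalls the existing LMIs. Section~\ref{sec:cov} gives the covariance dynamics and a uniformity property. The stabilization conditions are derived in Section~\ref{sec:lmi} and compared with constant and arbitrary variations in Section~\ref{sec:cons}. Section~\ref{sec:concl} discusses what remains open.

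\subsection{Notation}
$\Sn$ and $\Sn_+$ are the sets of symmetric and positive \emph{semi}definite matrices, with inner product $\ip{Y}{Z}=\tr(YZ)$ and Frobenius norm $|Z|$. The symbol $\|\cdot\|$ is used for $L^2$ and $\ell^2$ norms and for induced operator norms, and $\rho(\cdot)$ is the spectral radius. We write $\He{G}=G+G^T$, $\otimes$ for the Kronecker product, $\vecc$ for vectorization, $e_i$ for the canonical basis vectors, and $\Ent$ for the Shannon entropy. The positive part of a symmetric matrix is obtained by setting its negative eigenvalues to zero. A map has \emph{linear growth} if its norm at $Z$ is at most a constant times $|Z|$. The unknowns of an LMI are printed in \textcolor{dg}{\textbf{bold green}} where it is stated.

A linear operator is \emph{order-preserving} if it preserves positive semidefiniteness. If $-Z\preceq Y\preceq Z$, then $|Z|^2-|Y|^2=\ip{Z-Y}{Z+Y}\ge0$. Hence the norm of an order-preserving operator can be computed on positive semidefinite arguments. For such an operator $\mathcal L$ on $\Sn$, it also follows that $\|\mathcal L\|\le\tr\mathcal L(I)$.

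\section{Problem statement}\label{sec:problem}

The closed-loop systems under study are
\begin{equation}\label{eq:sys}
x_{k+1}=\sum_{i=1}^L\theta_k^{(i)}\left(\tilde A^{(i)}(\xi_k)x_k+\tilde B^{(i)}(\xi_k)u_k\right)+w_k,\qquad u_k=Kx_k,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$, $x_0$ deterministic, and $\theta_k$ in the unit simplex of $\R^L$. This is a random polytope in the sense of \cite{HHP}, with a varying parameter. The systems of \cite{MP} have a constant $\theta_k$ and
\begin{equation}\label{eq:MPclass}
\tilde A^{(i)}(\xi)=A^{(i)}+\bar A(\xi),\qquad \E[\bar A(\xi_0)]=0,\qquad \tilde B^{(i)}(\xi)=B^{(i)}.
\end{equation}

\begin{assumption}\label{as:noise}
The processes $\xi$ and $w$ are i.i.d.\ and mutually independent. The matrices $\tilde A^{(i)}(\xi_0)$ and $\tilde B^{(i)}(\xi_0)$ are square integrable, and $w_0$ has zero mean and covariance $W\succ0$.
\end{assumption}

\begin{assumption}\label{as:rev}
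One has $\theta_k=\vartheta(s_k)$, where $\vartheta$ is measurable and $s$ is a stationary Markov chain on a standard Borel space, independent of $(\xi,w)$. The chain is reversible: $(s_0,s_1)$ and $(s_1,s_0)$ have the same law.
\end{assumption}

Let $\pi$ be the law of $s_0$, and let $(Pf)(s)=\E[f(s_1)\,|\,s_0=s]$. Reversibility means that $P$ is self-adjoint on $L^2(\pi)$. The class of processes satisfying Assumption~\ref{as:rev} is denoted $\cR$, and the subclass with $P\succeq0$ is denoted $\cR_+$. The latter contains constant parameters, i.i.d.\ parameters, and all periodically sampled stationary reversible continuous-time Markov processes. Throughout, $\cC$ stands for either $\cR$ or $\cR_+$.

Neither ergodicity nor a bound on the rate of variation is required, and $\theta$ itself need not be Markov. The plant matrices may be unbounded, and both their mean and their covariance may vary with $s_k$.

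\begin{definition}
The gain $K$ is \emph{covariance stabilizing over $\cC$} if $\sup_k\tr\cov(x_k)<\infty$ for each process in $\cC$ and each $x_0$.
\end{definition}

The bound may depend on the process. We want to characterize these gains exactly, together with the largest variance that they allow.

\section{Related background}\label{sec:back}

For a given $K$, define
\[
F_i=\tilde A^{(i)}(\xi_0)+\tilde B^{(i)}(\xi_0)K,\qquad \cM_i(Z)=\E[F_iZF_i^T],\qquad M_i=\E[F_i\otimes F_i].
\]
The operators $\cM_i$ on $\Sn$ are order-preserving, and $\vecc\cM_i(Z)=M_i\vecc Z$. Set $\Lambda=\max\{1,\|\cM_1\|,\dots,\|\cM_L\|\}$. The classical S-variable condition of \cite{OBG}, written for the matrices $M_i$, is
\begin{equation}\label{eq:OBG}
\begin{pmatrix}\dv{X^{(i)}}&M_i^T\dv{G}^T\\ \dv{G}M_i&\He{\dv{G}}-\dv{X^{(i)}}\end{pmatrix}\succ0,\qquad i=1,\dots,L.
\end{equation}
The S-variable $G$ is common to all vertices and need not be symmetric.

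In case \eqref{eq:MPclass}, $M_i=(A^{(i)}+B^{(i)}K)\otimes(A^{(i)}+B^{(i)}K)+C_p^A$ with $C_p^A=\E[\bar A(\xi_0)\otimes\bar A(\xi_0)]$. The following design condition is Corollary~1 of \cite{MP} with the auxiliary matrices $A_0=0$ and $C_0=0$, as used in the polytopic example of that paper.

\begin{proposition}[\cite{MP}]
In case \eqref{eq:MPclass}, suppose that there are $\dv{X^{(i)}}\succ0$, $\dv{S}\in\R^{n\times n}$ and $\dv{T}\in\R^{m\times n}$ such that, for all $i$,
\begin{equation}\label{eq:MP}
\begin{gathered}
\diag\left(\dv{X^{(i)}},-\dv{X^{(i)}},0\right)\prec\He{N^{(i)}\begin{pmatrix}-I&0&0\\0&0&-I\end{pmatrix}},\\
N^{(i)}=\begin{pmatrix}-\dv{S}\otimes I_n&0\\ C_p^A(\dv{S}\otimes I_n)&I_n\otimes(A^{(i)}\dv{S}+B^{(i)}\dv{T})\\ (A^{(i)}\dv{S}+B^{(i)}\dv{T})\otimes I_n&-I_n\otimes\dv{S}\end{pmatrix}.
\end{gathered}
\end{equation}
Then $K=TS^{-1}$ stabilizes the covariance for every constant parameter.
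\end{proposition}

Two classical facts are also needed. By the minimax theorem \cite{Sion}, minimum and supremum can be exchanged for a function that is affine and continuous in each of two variables, when both range over convex sets and the set of the minimizing variable is compact. By the power inequality \cite{Pearcy}, if $|v^*Qv|\le r$ for all complex unit vectors $v$, then $\|Q^N\|\le2r^N$ for all $N$.

\section{Exact covariance characterization under reversible variations}\label{sec:cov}

Let $\cM_\theta$ be defined like $\cM_i$, with $\sum_i\theta^{(i)}F_i$ in place of $F_i$. On $\mathcal H=L^2(\pi;\Sn)$, consider the bounded order-preserving operator
\[
(\cT Z)(s)=\E\left[\cM_{\vartheta(s_0)}(Z(s_0))\,\middle|\,s_1=s\right].
\]
By reversibility, $\cT Z$ is obtained by applying $P$ to the function $s\mapsto\cM_{\vartheta(s)}(Z(s))$. A process is \emph{vertex-valued} if $\vartheta(s)=e_{i_s}$ for some label $i_s\in\{1,\dots,L\}$. The first part of the next proposition is the usual recursion for jump systems \cite{CFM}.

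\begin{proposition}\label{pr:rec}
The functions $\Sigma_k(s)=\E[x_kx_k^T\,|\,s_k=s]$ satisfy
\begin{equation}\label{eq:rec}
\Sigma_{k+1}=\cT\Sigma_k+W,
\end{equation}
whether or not the chain is reversible. Moreover, every process in $\cC$ has a vertex-valued extension in $\cC$ whose operator $\hat\cT$ satisfies $\cT^kZ\preceq\hat\cT^kZ$ for all $k$ and all $Z\succeq0$ in $\mathcal H$.
\end{proposition}

\paragraph*{Proof}
Averaging over $(\xi_k,w_k)$ turns $x_{k+1}x_{k+1}^T$ into $\cM_{\theta_k}(x_kx_k^T)+W$. Given $s_k$, the state $x_k$ is independent of $s_{k+1}$. This gives \eqref{eq:rec}.

Given $s$, draw labels $i_k$ independently with probabilities $\vartheta(s_k)$. The chain $(s_k,i_k)$ has transition operator $VPV^*$, where $V$ is the inclusion of the functions of $s$ alone. It therefore belongs to $\cC$. For $Z\succeq0$, convexity of $F\mapsto FZF^T$ gives $\cM_\theta(Z)\preceq\sum_i\theta^{(i)}\cM_i(Z)$. Thus $\cT Z\preceq\hat\cT Z$, and the claim follows by induction. \qed

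We next define a growth rate that involves only finite matrices. A matrix $Q$ of any finite size, whose indices $a$ carry labels $i_a$, is \emph{admissible} if it is symmetric, has nonnegative entries, and satisfies $\|Q\|\le1$. When $\cC=\cR_+$, we also require $Q\succeq0$. Put
\[
g(a_0,\dots,a_N)=\big\|\cM_{i_{a_{N-1}}}\cdots\cM_{i_{a_0}}\big\|,\qquad
Q^{[N]}_{a_0a_N}=\sum_{a_1,\dots,a_{N-1}}g(a_0,\dots,a_N)\prod_{t=0}^{N-1}Q_{a_ta_{t+1}}.
\]
Let $\kappa_0=1$, and let $\kappa_N\le\Lambda^N$ be the supremum of $\|Q^{[N]}\|$ over admissible $Q$. Since $Q^{[N+N']}\le Q^{[N]}Q^{[N']}$ entrywise, $\kappa_N$ is submultiplicative. We can thus define
\[
\rho_\cC=\lim_{N\to\infty}\kappa_N^{1/N}=\inf_{N\ge1}\kappa_N^{1/N}.
\]

The next proposition turns boundedness for each process into a common exponential rate, in the spirit of Datko's theorem \cite{Datko}. Its proof combines a symmetric matrix scaling \cite{Sinkhorn} with an entropy averaging argument of the type used for subadditive variational principles \cite{CFH}.

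\begin{proposition}\label{pr:unif}
If $K$ is covariance stabilizing over $\cC$, then $\rho_\cC<1$.
\end{proposition}

\paragraph*{Proof}
\emph{Step 1: a common bound.} For a finite vertex-valued chain in $\cC$, let $\bar g_j=\E[g(s_0,\dots,s_j)]$. If $x_0=0$, then $\E[x_k]=0$, and \eqref{eq:rec} gives
\[
\tr\cov(x_k)\ge\lambda_{\min}(W)\sum_{j<k}\bar g_j .
\]
There is a finite $\Gamma$ with $\sum_j\bar g_j\le\Gamma$ for all these chains. Otherwise, take for each $l\ge1$ a chain whose sum exceeds $4^l$, and select it at time zero with probability $2^{-l}$. The resulting process is in $\cC$ and has unbounded covariance.

\emph{Step 2: a chain fitted to the worst paths.} Suppose that $\rho_\cC\ge1$, and fix $N\ge1$. Then $\kappa_N\ge1$, so there are an admissible $Q$ and nonnegative unit vectors $u,v$ with $U=u^TQ^{[N]}v>1/2$. Mixing $Q$ slightly with the orthogonal projector on constant vectors, we may assume that all its entries are positive. Define a probability law on paths by
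\[
q(a_0,\dots,a_N)=U^{-1}u_{a_0}v_{a_N}\,g(a_0,\dots,a_N)\prod_tQ_{a_ta_{t+1}}.
\]
Let $q_k$ be the law of $a_k$, and set $\pi=\frac1{2N}\sum_{k=0}^{N-1}(q_k+q_{k+1})$. Delete the indices with $\pi_a=0$. This changes neither $q$ nor $U$, and keeps $Q$ admissible and $\|u\|,\|v\|\le1$.

The function
\[
\Psi(d)=\frac12\sum_{a,b}\sqrt{\pi_a\pi_b}\,Q_{ab}e^{d_a+d_b}-\sum_a\pi_ad_a
\]
is coercive because $Q_{aa}>0$. At a minimizer $d$, the symmetric matrix $J_{ab}=\sqrt{\pi_a\pi_b}\,Q_{ab}e^{d_a+d_b}$ has row sums $\pi_a$. It is positive semidefinite if $Q$ is. Hence $P_{ab}=J_{ab}/\pi_a$ defines a stationary chain $s$ in $\cC$. Since $\Psi(d)\le\Psi(0)\le1/2$, we have
\begin{equation}\label{eq:sink}
\sum_a\pi_ad_a\ge0,\qquad\text{and}\qquad\sqrt{P_{ab}P_{ba}}=Q_{ab}e^{d_a+d_b}.
\end{equation}

\emph{Step 3: from one long horizon to all short ones.} For $0\le k<l\le N$, with expectations and entropies taken under $q$, define
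\[
\Phi(k,l)=\E_q\log\Big[g(a_k,\dots,a_l)\prod_{t=k}^{l-1}\sqrt{P_{a_ta_{t+1}}P_{a_{t+1}a_t}}\Big]+\Ent(a_k,\dots,a_l)-\tfrac12\Ent(a_k)-\tfrac12\Ent(a_l).
\]
These numbers are finite and have three properties.

First, $\Phi(k,l)\le\Phi(k,t)+\Phi(t,l)$ for $k<t<l$. Indeed, $g$ is submultiplicative, and
\[
\Ent(a_k,\dots,a_l)\le\Ent(a_k,\dots,a_t)+\Ent(a_t,\dots,a_l)-\Ent(a_t).
\]

Second, $\Phi(0,N)\ge\log U\ge-1$. By the definition of $q$ and \eqref{eq:sink},
\[
\Phi(0,N)-\log U=2N\sum_a\pi_ad_a-\tfrac12\big(\E_q\log u_{a_0}^2+\Ent(a_0)\big)-\tfrac12\big(\E_q\log v_{a_N}^2+\Ent(a_N)\big),
\]
and both parentheses are nonpositive by Jensen's inequality.

Third, let $f_j(a)$ and $b_j(a)$ be the expectations of $g(s_0,\dots,s_j)$ given $s_0=a$ and given $s_j=a$, respectively. Both have $\pi$-mean $\bar g_j$. For $l=k+j$,
\[
\Phi(k,l)=\frac12\E_q\log\frac{g\prod_tP_{a_ta_{t+1}}}{q(a_k,\dots,a_l\,|\,a_k)}+\frac12\E_q\log\frac{g\prod_tP_{a_{t+1}a_t}}{q(a_k,\dots,a_l\,|\,a_l)}.
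\]
By reversibility, the second product is the probability of the path under $s$ given its endpoint. The inequality $\log y\le y-1$ therefore gives
\begin{equation}\label{eq:window}
\Phi(k,k+j)\le\tfrac12\E_q\left[f_j(a_k)+b_j(a_{k+j})\right]-1.
\end{equation}
In particular, $\Phi(k,k+1)\le\Lambda$.

Now fix $j\ge1$ with $10\Lambda j^2\le N$. For each residue class modulo $j$, take the windows $[k,k+j]$ with $k$ in that class and $1\le k\le N-1-j$. They are consecutive and cover $[0,N]$ except for at most $2j$ unit steps. Apply subadditivity to these $j$ partitions and add the results. Using \eqref{eq:window} and $\sum_{k=1}^{N-1}q_k\le N\pi$, we obtain
\[
-j\le2j^2\Lambda+N\bar g_j-(N-1-j).
\]
Thus $\bar g_j\ge1-5\Lambda j^2/N\ge1/2$. The chain does not depend on $j$, so $\Gamma\ge\frac12\lfloor\sqrt{N/(10\Lambda)}\rfloor$. This is impossible for large $N$. \qed

\section{LMI-based stabilization conditions}\label{sec:lmi}

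A \emph{$\delta$-net} is a finite subset $\mathcal N$ of $\{Z\in\Sn_+:|Z|=1\}$ that lies within distance $\delta$ of each point of that set. We index the elements of $\mathcal N\times\{1,\dots,L\}$ as $a=(Z_a,i_a)$, and set $Y_a=\cM_{i_a}(Z_a)$.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:noise}, the following statements are equivalent for a given $K$. When $\cC=\cR$, the variables $H$ and $h_i$ are fixed to zero.
\begin{enumerate}
\item[(a)] $K$ is covariance stabilizing over $\cC$.
\item[(b)] $\rho_\cC<1$.
\item[(c)] For some $\delta>0$ and some $\delta$-net, there are $\dv{S_a}\in\Sn_+$ with $|\dv{S_a}|\le1$, a matrix $\dv{H}\succeq0$, and scalars $\dv{t_{ab}}$ and $\dv{\eta}>(1+\Lambda)\delta$ such that, for all $a,b$,
\begin{equation}\label{eq:LMI}
\begin{pmatrix}\ip{\dv{S_a}}{Z_a}-\dv{\eta}&\dv{t_{ab}}\\ \dv{t_{ab}}&\ip{\dv{S_b}}{Z_b}-\dv{\eta}\end{pmatrix}\succeq0,\qquad
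\ip{\dv{S_a}}{Y_b}+\ip{\dv{S_b}}{Y_a}+\dv{H_{ab}}\le2\dv{t_{ab}}.
\end{equation}
\item[(d)] There are $\varepsilon>0$, an integer $p$, and Borel maps $S_i:\Sn_+\to\Sn$ and $h_i:\Sn_+\to\R^p$ of linear growth such that, for all $i,j$ and all $Z,Z'\in\Sn_+$,
\begin{equation}\label{eq:Sfun}
\ip{S_i(Z)}{Z-\cM_j(Z')}+\ip{S_j(Z')}{Z'-\cM_i(Z)}\ge\varepsilon\left(|Z|^2+|Z'|^2\right)+h_i(Z)^Th_j(Z').
\end{equation}
\item[(e)] There are $c>0$ and $r\in(0,1)$ such that $\|\cT^k\|\le cr^k$ for all $k$ and all processes in $\cC$.
\end{enumerate}
When they hold, $\cov(x_k)$ converges exponentially to $\E[\Sigma_\infty(s_0)]$, where $\Sigma_\infty=(I-\cT)^{-1}W$. Moreover, (c) holds for every $\delta$-net with $(1+\Lambda)\delta<R^{-2}$, where $R=\sum_{N\ge0}\kappa_N$.
\end{theorem}

We call $(S_i)$ a \emph{nonlinear S-variable}. As in the usual approach, it multiplies the residual of the dynamics. It is not required to be the gradient of a Lyapunov function. The construction below, by a minimax argument over pairs of points, is modeled on the extension theory of monotone maps \cite{Minty}.

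\paragraph*{Proof}
(a)$\Rightarrow$(b) is Proposition~\ref{pr:unif}.

\smallskip\noindent(b)$\Rightarrow$(c). Here $R<\infty$. For an admissible $Q$, the order-preserving operator
\[
(\cT_Q\tilde Z)_a=\sum_bQ_{ab}\cM_{i_b}(\tilde Z_b)
\]
satisfies $\|\cT_Q^N\|\le\|Q^{[N]}\|\le\kappa_N$. By iteration, positive semidefinite families $\tilde Z,\tilde D$ thus obey
\begin{equation}\label{eq:res}
\tilde Z\preceq\cT_Q\tilde Z+\tilde D\quad\Longrightarrow\quad\|\tilde Z\|\le R\|\tilde D\|.
\end{equation}
Fix any net. For $\alpha,\beta\ge0$, set
\[
E(a,b,\alpha,\beta)=\alpha^2\ip{S_a}{Z_a}+\beta^2\ip{S_b}{Z_b}-\alpha\beta\left(\ip{S_a}{Y_b}+\ip{S_b}{Y_a}+H_{ab}\right).
\]
Condition \eqref{eq:LMI} holds for some $t_{ab}$ if and only if $E\ge\eta(\alpha^2+\beta^2)$ for all $\alpha,\beta\ge0$. For the ``if'' part, take for $t_{ab}$ the geometric mean of the two diagonal entries.

Let $\nu$ be a probability measure on the compact set of tuples $(a,b,\alpha,\beta)$ with $\alpha,\beta\ge0$ and $\alpha^2+\beta^2=1$. Define a vector and a matrix by
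\[
\mu=\int(\alpha^2e_a+\beta^2e_b)\,d\nu,\qquad J=\int\alpha\beta\,(e_ae_b^T+e_be_a^T)\,d\nu .
\]
Then $\sum_a\mu_a=1$, $|z^TJz|\le\sum_a\mu_az_a^2$ for all $z$, and
\[
\int E\,d\nu=\sum_a\Big\langle S_a,\ \mu_aZ_a-\sum_bJ_{ab}Y_b\Big\rangle-\tfrac12\tr(HJ).
\]
We claim that the supremum of this integral over the variables $(S,H)$ allowed in (c) is at least $R^{-2}$. If $\cC=\cR_+$ and $J\not\succeq0$, it is infinite. Otherwise, discard the indices with $\mu_a=0$, whose rows in $J$ vanish. The matrix $Q_{ab}=J_{ab}/\sqrt{\mu_a\mu_b}$ is then admissible. Let $D_a$ be the positive part of $Z_a-\mu_a^{-1}\sum_bJ_{ab}Y_b$. Since $Y_b\succeq0$, we have $|D_a|^2\le\ip{D_a}{Z_a}$, and so $|D_a|\le1$. The choice $S_a=D_a$, $H=0$ gives
\[
\int E\,d\nu=\sum_a\mu_a|D_a|^2\ge R^{-2},
\]
by \eqref{eq:res} with $\tilde Z_a=\sqrt{\mu_a}Z_a$ and $\tilde D_a=\sqrt{\mu_a}D_a$. This proves the claim.

By the minimax theorem, for each $\eta<R^{-2}$ a single pair $(S,H)$ satisfies $\int E\,d\nu\ge\eta$ for all $\nu$. Point masses give \eqref{eq:LMI}. Hence (c) holds whenever $(1+\Lambda)\delta<R^{-2}$.

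\smallskip\noindent(c)$\Rightarrow$(d). Factor $H_{ab}=h_a^Th_b$. For $Z\ne0$ and a label $i$, let $a$ be the first index with $i_a=i$ and $\big|Z_a-Z/|Z|\big|\le\delta$. Set $S_i(Z)=|Z|S_a$ and $h_i(Z)=|Z|h_a$, and let both vanish at zero. With $\alpha=|Z|$ and $\beta=|Z'|$, the left side of \eqref{eq:Sfun} minus $h_i(Z)^Th_j(Z')$ is at least
\[
E(a,b,\alpha,\beta)-\delta(\alpha^2+\beta^2)-2\Lambda\delta\alpha\beta\ \ge\ \big(\eta-(1+\Lambda)\delta\big)(\alpha^2+\beta^2).
\]

\smallskip\noindent(d)$\Rightarrow$(e). Rescale the certificate so that $|S_i(Z)|\le|Z|$. By Proposition~\ref{pr:rec}, it suffices to treat vertex-valued processes. Let $Z\succeq0$ belong to $\mathcal H$, and put $S(s)=S_{i_s}(Z(s))$ and $h(s)=h_{i_s}(Z(s))$. Evaluate \eqref{eq:Sfun} at the states $s_0$ and $s_1$ and take expectations. By reversibility, each term on the left has mean $\ip{S}{Z-\cT Z}_{\mathcal H}$. The last term has mean $\ip{h}{Ph}\ge0$. Hence
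\[
\ip{S}{Z-\cT Z}_{\mathcal H}\ge\varepsilon\|Z\|^2 .
\]
Taking $Z'=0$ in \eqref{eq:Sfun} also gives $\ip{S}{Z}_{\mathcal H}\ge\varepsilon\|Z\|^2$. A convex combination and the Cauchy--Schwarz inequality yield
\[
\|Z-t\cT Z\|\ge\varepsilon\|Z\|,\qquad 0\le t\le1 .
\]
If in addition $t\rho(\cT)<1$, the operator $(I-t\cT)^{-1}=\sum_kt^k\cT^k$ is order-preserving, so its norm is at most $1/\varepsilon$. Its square is $\sum_k(k+1)t^k\cT^k$, and every term of this sum is order-preserving. Therefore
\[
(k+1)\,t^k\|\cT^k\|\le\varepsilon^{-2}.
\]
If $\rho(\cT)\ge1$, letting $t\uparrow1/\rho(\cT)$ would give $k+1\le\varepsilon^{-2}$ for all $k$. So $\rho(\cT)<1$, and we may take $t=1$. Then $\|\cT^k\|\le\varepsilon^{-2}$ for all $k$, and $\|\cT^k\|\le1/2$ for $k\ge2\varepsilon^{-2}$. Submultiplicativity gives (e), with constants depending only on $\varepsilon$.

\smallskip\noindent(e)$\Rightarrow$(a). By \eqref{eq:rec}, $\Sigma_k\to\Sigma_\infty$ exponentially. The mean $\E[x_k]$ is that of the response with $w=0$, whose second moment decays exponentially. This proves (a) and the stated limit. \qed

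\begin{remark}
There are $\delta$-nets with at most $(1+2/\delta)^{n(n+1)/2}$ points, so \eqref{eq:LMI} is practical only in small dimension. For fixed $S_a\succeq0$, the term $\ip{S_a}{Y_b}=\E|S_a^{1/2}F_{i_b}Z_b^{1/2}|^2$ is a convex quadratic function of $K$. The exact condition is thus convex in $K$ and in $(S_a)$ separately. Joint convexity is not claimed.
\end{remark}

\subsection{The worst-case variance}

Let $K$ be covariance stabilizing over $\cC$, let $C\in\Sn_+$, and define
\[
\gamma^\star=\sup_{\cC}\ \lim_{k\to\infty}\ip{C}{\cov(x_k)}.
\]
For $C=cc^T$, this is the variance that enters a Chebyshev tightening of a constraint on $c^Tx_k$. When $x_0=0$, it is also the supremum over all times, since the covariance is then nondecreasing by \eqref{eq:rec}. For $\bar Z=\diag(Z,\tau)$ with $Z\in\Sn_+$ and $\tau\ge0$, set
\[
\bar\cM_i(\bar Z)=\diag\left(\cM_i(Z)+\tau W,\ \tau\right),\qquad\phi(\bar Z)=\gamma\tau^2-\tau\ip{C}{Z}.
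\]

\begin{theorem}\label{th:var}
Let Assumption~\ref{as:noise} hold and let $K$ be covariance stabilizing over $\cC$. Then $\gamma>\gamma^\star$ if and only if statement (d) of Theorem~\ref{th:main} holds for the arguments $\bar Z,\bar Z'$ and the operators $\bar\cM_i$, with $\phi(\bar Z)+\phi(\bar Z')$ added to the left side of \eqref{eq:Sfun}.
\end{theorem}

\paragraph*{Proof}
Suppose that the certificate exists. For a vertex-valued process, the function $\bar Z(s)=\diag(\Sigma_\infty(s),1)$ is a fixed point of the augmented dynamics. Evaluate the inequality at $s_0$ and $s_1$ and take expectations. The terms in $S_i$ vanish, which leaves $\gamma-\E\ip{C}{\Sigma_\infty(s_0)}\ge\varepsilon$. By Proposition~\ref{pr:rec}, $\gamma^\star\le\gamma-\varepsilon$.

Conversely, let $\gamma>\gamma^\star$, and define $\bar\cT_Q$ like $\cT_Q$ from the $\bar\cM_i$. We claim that there are $\lambda,\eta_0>0$ with
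\begin{equation}\label{eq:pen}
\lambda\|D\|^2+\sum_a\phi(\bar Z_a)\ge\eta_0
\end{equation}
for all admissible $Q$ and all families $\bar Z,D\succeq0$ such that $\|\bar Z\|=1$ and $\bar Z\preceq\bar\cT_Q\bar Z+D$.

If not, since the sum is bounded, there is a sequence of such data with $\|D\|\to0$ and $\limsup\sum_a\phi(\bar Z_a)\le0$. Write $\bar Z_a=\diag(Z_a,\tau_a)$. The scalar block gives $\tau^T(I-Q)\tau\le\|D\|$. As $0\preceq I-Q\preceq2I$, it follows that $\|\tau-Q\tau\|\to0$. The matrix block then gives
\begin{equation}\label{eq:Zbound}
0\preceq Z\preceq\sum_{N\ge0}\cT_Q^N(\tau W)+o(1),
\end{equation}
where $\tau W$ is the family $(\tau_aW)$ and the remainder tends to zero in norm. In particular, $\liminf\|\tau\|>0$.

Fix $r\in(0,1)$ such that $\gamma'=\gamma^\star+|C||W|\sum_N(1-r^N)\kappa_N<\gamma$. The vector $\psi=(1-r)(I-rQ)^{-1}\tau$ satisfies
\[
\psi\ge0,\qquad rQ\psi\le\psi,\qquad\psi-\tau=-r(I-rQ)^{-1}(\tau-Q\tau)\to0 .
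\]
The second property shows that $Q$ does not connect the support of $\psi$ to its complement. It also shows that a nonnegative diagonal can be added to the matrix $(r\psi_aQ_{ab}\psi_b)$ to make its row sums $\psi_a^2$. After division by $\|\psi\|^2$, the result is the law of $(s_0,s_1)$ for a chain in $\cC$. Expand the limit covariance of this chain over paths and drop the added diagonal. This gives
\[
\sum_{N\ge0}r^N\ip{\psi C}{\cT_Q^N(\psi W)}\le\gamma^\star\|\psi\|^2 .
\]
With \eqref{eq:Zbound}, we get $\ip{\tau C}{Z}\le\gamma'\|\tau\|^2+o(1)$. Hence $\sum_a\phi(\bar Z_a)\ge(\gamma-\gamma')\|\tau\|^2+o(1)$, a contradiction. This proves \eqref{eq:pen}.

Now repeat the minimax argument of (b)$\Rightarrow$(c) on a net of augmented matrices, with $|S_a|\le\lambda$ and with $\alpha^2\phi(\bar Z_a)+\beta^2\phi(\bar Z_b)$ added to $E$. The choice $S_a=\lambda D_a$ and \eqref{eq:pen} give the lower bound $\eta_0$ in place of $R^{-2}$. Extend the solution as in (c)$\Rightarrow$(d). Since $\phi$ is homogeneous of degree two and Lipschitz on the unit sphere, the loss is at most $c_1\delta(\alpha^2+\beta^2)$, with $c_1$ independent of the net. A small enough $\delta$ completes the proof. \qed

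\subsection{Linear S-variables and control design}

Choosing $S_i$ and $h_i$ linear gives sufficient LMIs of size $n^2$, in which no Lyapunov matrix appears.

\begin{corollary}\label{cor:lin}
Let $\beta=1$ if $\cC=\cR$ and $\beta=0$ if $\cC=\cR_+$. Under Assumption~\ref{as:noise}, $K$ is covariance stabilizing over $\cC$ if some $\dv{G}\in\R^{n^2\times n^2}$ satisfies
\begin{equation}\label{eq:lin}
\He{\dv{G}}\succeq0,\qquad\He{(I+\beta M_i)^T\dv{G}(I-M_i)}\succ0,\qquad i=1,\dots,L.
\end{equation}
\end{corollary}

\paragraph*{Proof}
Let $G_0=\frac12\He{G}$ and $|v|_0^2=v^TG_0v$. Put $z=\vecc Z$, $y=M_iz$ and $\sigma=2G_0z-(G-\beta G^T)y$. Define $z',y',\sigma'$ in the same way from $Z'$ and $M_j$. Expanding both sides shows that
\begin{align*}
\sigma^T(z-y')+\sigma'^T(z'-y)={}&(z+\beta y)^TG(z-y)+(z'+\beta y')^TG(z'-y')\\
&+\beta\left(|z-y'|_0^2+|z'-y|_0^2\right)\\
&+(1-\beta)\left(|z-z'|_0^2+2(z-y)^TG_0(z'-y')\right).
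\end{align*}
Hence \eqref{eq:Sfun} holds with $S_i(Z)$ equal to the symmetric part of $\vecc^{-1}(\sigma)$ and $h_i(Z)=\sqrt{2(1-\beta)}\,G_0^{1/2}(z-y)$. \qed

\begin{corollary}\label{cor:design}
Let Assumption~\ref{as:noise} hold. If \eqref{eq:OBG} is feasible, then $K$ is covariance stabilizing over $\cR_+$. In case \eqref{eq:MPclass}, every solution of the design LMI \eqref{eq:MP} gives a gain $K=TS^{-1}$ that is covariance stabilizing over $\cR_+$.
\end{corollary}

\paragraph*{Proof}
The diagonal blocks of \eqref{eq:OBG} give $\He{G}\succ0$. Evaluating \eqref{eq:OBG} on vectors $(z,-z)$ gives $\He{G(I-M_i)}\succ0$. This is \eqref{eq:lin} with $\beta=0$.

Evaluating \eqref{eq:MP} on $(z,0,0)$ gives $\He{S\otimes I_n}\succ0$, so $S$ is invertible. Next take $v=(z,z,(I_n\otimes F^T)z)$ with $F=A^{(i)}+B^{(i)}K$. Then $v^TN^{(i)}=\big(z^T(M_i-I)(S\otimes I_n),\,0\big)$, and the left side of \eqref{eq:MP} vanishes on $v$. Hence $\He{(I-M_i)(S\otimes I_n)}\succ0$. By congruence, $G=(S\otimes I_n)^{-T}$ satisfies \eqref{eq:lin} with $\beta=0$. \qed

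\subsection{Necessity of reversibility}

The guarantee attached to \eqref{eq:OBG} does not extend to any finite irreducible chain outside $\cR_+$.

\begin{theorem}\label{th:max}
Let $s$ be a stationary irreducible Markov chain on $\{1,\dots,L\}$ with transition matrix $P$, and let $\theta_k=e_{s_k}$ be independent of the noise. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Every system \eqref{eq:sys} that satisfies Assumption~\ref{as:noise} and for which \eqref{eq:OBG} is feasible has bounded covariance.
\item[(b)] The chain is reversible and $P$ has no negative eigenvalue.
\end{enumerate}
If (b) fails, there is a counterexample of the form \eqref{eq:MPclass} with $n=2$ and i.i.d.\ Gaussian entries in $\bar A$.
\end{theorem}

\paragraph*{Proof}
Corollary~\ref{cor:design} gives (b)$\Rightarrow$(a). Suppose that (b) fails, and let $P^*$ be the adjoint of $P$ in complex $L^2(\pi)$. There is then an $f\in\mathbb C^L$ with
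\[
\chi=\E_\pi[\bar f\,P^*f]\notin[0,\infty).
\]
Scale $f$ so that $|f_i|\le1$. Choose $\omega\in\mathbb C$ with $|\omega|=1$, $c=\re\omega>0$ and $\re(\omega\chi)<0$. For instance, take $\arg\omega=(\pi-\arg\chi)/2$ with $\arg\chi\in(0,2\pi)$.

\emph{The system.} Choose complex numbers $a_i,b_i$ with
\[
|a_i|^2+|b_i|^2=1,\qquad2a_ib_i=f_i,\qquad2a_i\bar b_i=-\omega\bar f_i .
\]
This is possible because the last two equations prescribe only $2|a_i||b_i|=|f_i|$ and the sum and difference of the arguments. Identify $x\in\R^2$ with $z\in\mathbb C$. On $\mathbb S^2$, use the linear coordinates $(t,y)\in\R\times\mathbb C$ in which $xx^T$ is $(|z|^2,z^2)$. For small $\epsilon>0$, let $A^{(i)}z=\sqrt\epsilon\,(a_iz+b_i\bar z)$ and $B^{(i)}=0$. Let the entries of $\bar A$ be independent centered Gaussians of variance $(1-\epsilon)/2$. With $\ell_i(y)=\re(\omega\bar f_iy)$, one finds
\[
\cM_i(t,y)=\left(t-\epsilon\ell_i(y),\ \ \epsilon f_it+\epsilon(a_i^2y+b_i^2\bar y)\right).
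\]

\emph{Feasibility.} For $u=(t,y)$ and $v=(t',y')$, define $G$ and $X^{(i)}$ on $\mathbb S^2$ by
\[
v^TGu=t't+\re(\omega y'\bar y),\qquad u^TX^{(i)}u=t^2-2\epsilon t\,\ell_i(y)+c|y|^2 .
\]
The quadratic form of \eqref{eq:OBG} at $(u,-v)$ is at least
\[
(t'-t)^2+2\epsilon(t'-t)\big(\ell_i(y)+\ell_i(y')\big)+c\left(|y|^2+|y'|^2\right)-2\epsilon|y||y'|.
\]
For small $\epsilon$, this is nonnegative, and both diagonal blocks of \eqref{eq:OBG} are positive definite. On the invariant line of skew-symmetric matrices, $M_i$ acts as multiplication by $\det A^{(i)}\in[-\epsilon,\epsilon]$, and we take $G=X^{(i)}=1$. A convex combination with the block-diagonal part shows that \eqref{eq:OBG} holds strictly for $M_i/r$, for every $r>1$.

\emph{Instability.} The operator $\cT$ applies $\cM_i$ at each state $i$ and then applies $P^*$. At $\epsilon=0$, it maps $(t,y)$ to $(P^*t,0)$, so the eigenvalue $1$ is algebraically simple. For small $\epsilon$, there is therefore a real analytic eigenvalue $\lambda(\epsilon)$, with an eigenvector satisfying $\E_\pi[t]=1$, $t=1+O(\epsilon)$ and $y=O(\epsilon)$. The second component of the eigenvalue equation gives $y=\epsilon P^*f+O(\epsilon^2)$. The $\pi$-mean of the first component then gives
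\[
\lambda(\epsilon)=1-\epsilon^2\re(\omega\chi)+O(\epsilon^3)>1 .
\]
Divide $A^{(i)}$ and $\bar A$ by $\sqrt r$, with $1<r<\lambda(\epsilon)$. The new system satisfies \eqref{eq:OBG} and has $\rho(\cT)>1$. As the chain is finite and $W\succ0$, the norm $\|\cT^k\|$ is at most a constant times $\|\cT^kW\|$. By \eqref{eq:rec}, the covariance from $x_0=0$ is unbounded. \qed

\section{Conservatism assessment}\label{sec:cons}

\subsection{Comparison with arbitrary switching}

Applying Theorem~\ref{th:main} to the operators $\cM_i/r$ shows that $\rho_\cC$ is the worst-case exponential rate of the noise-free ($w=0$) second moment over $\cC$. For arbitrary deterministic switching, this rate is the joint spectral radius $\rho_{\rm sw}$ of $\cM_1,\dots,\cM_L$.

\begin{proposition}
One has $\rho_{\cR_+}\le\rho_\cR\le\rho_{\rm sw}\le\min\{2\rho_\cR,\,4\rho_{\cR_+}\}$. The constants $2$ and $4$ are both attained with $n=L=4$.
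\end{proposition}

\paragraph*{Proof}
The first inequality holds because $\cR_+\subset\cR$. The second follows from $Q^{[N]}\le(\max g)\,Q^N$ entrywise. For the third, label a path graph on $N+1$ vertices along a product of maximal norm, and let $Q_0$ be half its adjacency matrix. Then $Q_0$ is admissible for $\cR$ and gives $\kappa_N\ge2^{-N}\max g$. Likewise, $(I+Q_0)/2$ is admissible for $\cR_+$ and gives $\kappa_N\ge4^{-N}\max g$.

Now take $F_i=e_{i+1}e_i^T$ with indices modulo $4$, so that $\rho_{\rm sw}=1$. For an admissible $Q$, let $\vec Q$ keep only the entries with $i_b=i_a+1$. Then $Q^{[N]}=\vec Q^{\,N-1}Q$. For a nonnegative unit vector $v$, we have $2v^T\vec Qv\le v^TQv\le1$. If $Q\succeq0$ and $D=\diag((-1)^{i_a})$, then also
\[
4v^T\vec Qv\le v^T(Q-DQD)v\le1 .
\]
As $\vec Q$ has nonnegative entries, the same bounds hold for $|v^*\vec Qv|$ with complex $v$. The power inequality gives $\rho_\cR\le1/2$ and $\rho_{\cR_+}\le1/4$. \qed

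\subsection{A case where the design LMI is exact}

Consider \eqref{eq:MPclass} with $n=L=2$, $A^{(1)}=a\,e_1e_2^T$, $A^{(2)}=a\,e_2e_1^T$, $B^{(i)}=0$ and $\bar A=0$. The covariance is bounded for all constant parameters if and only if $a^2<4$, and for all switching sequences if and only if $a^2<1$.

Take $S=I_2$ and $T=0$ in \eqref{eq:MP}. After a Schur complement on the third block, the inequality for $i=1$ reads
\[
2|y|^2-y^TX^{(1)}y+z^TX^{(1)}z>\tfrac{a^2}2\left(y_3^2+z_3^2+(y_4+z_1)^2\right),\qquad(y,z)\ne0 .
\]
It holds with $X^{(1)}=\diag(2-\delta,1,1,\delta)$ when $0<\delta<2-a^2$, and the case $i=2$ is symmetric. On the other hand, uniform i.i.d.\ switching gives $\E|x_{k+1}|^2=\frac{a^2}2\E|x_k|^2+\tr W$. By Corollary~\ref{cor:design}, feasibility of \eqref{eq:MP} and stability over $\cR_+$ are therefore both equivalent to $a^2<2$. In this example, all the conservatism of \eqref{eq:MP} for constant parameters comes from its robustness to reversible variations.

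\subsection{A lightly damped oscillator}

Although $\rho_\cR$ and $\rho_{\rm sw}$ differ by a factor of at most two, the corresponding uncertainty margins can have different orders of magnitude. Let $O$ be the planar rotation by $45^\circ$. For $\alpha>0$ and $0<\epsilon<1$, take $B^{(i)}=0$ and
\[
A^{(1,2)}=\alpha\,O\diag(1\pm\epsilon,\,1\mp\epsilon).
\]
Let $\bar A$ have independent centered Gaussian entries of variance $\sigma^2$. We show that the covariance is bounded over $\cR$, or over $\cR_+$, if and only if
\begin{equation}\label{eq:osc}
\lambda=\alpha^2(1+\epsilon^2)+2\sigma^2<1 .
\end{equation}
In the coordinates $(t,p,q)=(Z_{11}+Z_{22},\,Z_{11}-Z_{22},\,2Z_{12})$, the two operators are
\[
(t,p,q)\mapsto(\lambda t\pm dp,\ -eq,\ \pm dt+cp),\qquad(c,d,e)=\alpha^2(1+\epsilon^2,\ 2\epsilon,\ 1-\epsilon^2).
\]
Uniform i.i.d.\ switching gives $\E|x_{k+1}|^2=\lambda\E|x_k|^2+\tr W$, so \eqref{eq:osc} is necessary. For sufficiency, use Corollary~\ref{cor:lin} with $\beta=1$ and
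\[
(t',p',q')\,G\,(t,p,q)^T=t't+\lambda(q'p-p'q).
\]
At both vertices, $(z+M_iz)^TG(z-M_iz)$ equals
\[
(1-\lambda^2)t^2+(2\lambda c-d^2)p^2+2\lambda e\,q^2,
\]
which is positive definite because $1>\lambda\ge c>d$. On skew-symmetric matrices, $M_i$ acts as multiplication by $e\in(0,1)$, and $G=1$ works.

Now let $\sigma=0$ and $\alpha^2=1/(1+\zeta)$, with damping $\zeta\in(0,1)$. By \eqref{eq:osc}, the exact margin over $\cR$ is $\epsilon<\sqrt\zeta$. The product $\alpha^{-4}(A^{(2)})^2(A^{(1)})^2$ has trace $2(1-\epsilon^2)^2-4$ and determinant $(1-\epsilon^2)^4$. Its spectral radius is thus $(1+\epsilon\sqrt{2-\epsilon^2})^2$, which gives $\rho_{\rm sw}>\alpha^2(1+\epsilon)$. Stability under arbitrary switching therefore requires $\epsilon<\zeta$. Any test that guarantees it, such as a quadratic or poly-quadratic one, underestimates the reversible margin by a factor of at least $\zeta^{-1/2}$.

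\section{Conclusion}\label{sec:concl}

For a given static gain, nonlinear S-variables characterize both covariance stability and the worst-case variance when the polytopic parameter is driven by an unknown stationary reversible Markov chain. The design LMI of \cite{MP} with zero auxiliary matrices yields a linear certificate of this kind, so its guarantee extends from constant parameters to all of $\cR_+$ at no extra cost.

The exact LMIs are large, and the jointly convex design condition is only sufficient. Also, temporal dependence enters only through the bounded parameter $\theta_k$, while $\xi_k$ remains i.i.d. Natural next steps are to allow unbounded correlated means, and to exploit a known marginal law or a known spectral gap of the hidden chain.

\end{document}
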